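# The Time Needed to Attain the PAC-Bayes Risk Bound for General Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to attain the PAC-Bayes bound of Germain, Lacasse, Laviolette and Marchand for convex combinations of finitely many classifiers. With $m$ examples and a complexity term of at most $K\le m$, we minimize the square-root form of the bound, up to a fraction $\varepsilon$ of its largest deviation term, in randomized time $(2/\varepsilon)^{O(\sqrt{mK})}$ times a polynomial. This holds for every efficiently computable loss for which the bound is finite. Under Gap-ETH, and for regularly growing $K$ with $3\ln m\le K=o(m)$, any learner that outputs a convex combination and matches the rate of the bound needs time $\exp(\Omega(\sqrt{mK}))$, unless the loss is convex or lies above its chord. In those two cases polynomial time suffices for learning.

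## 1 Introduction

A PAC-Bayes bound [2, 3] holds for all posteriors at once, so it suggests a learning algorithm: return the posterior with the smallest bound. Germain, Lacasse, Laviolette and Marchand [1] obtained such a bound for convex combinations of classifiers under losses given by a Taylor series. Their class contains the sigmoid loss, which follows the error of the majority vote more closely than the exponential loss does. Rademacher complexity gives the same rate for Lipschitz losses [4]. Neither argument says how to find a good posterior. Minimization procedures exist for convex losses [5, 6], but nonconvex losses are usually handled by local search, without a global guarantee [7, 8].

Most hardness results for sigmoid and margin losses let the steepness of the loss, or the norm of the weights, grow with the instance [9, 10, 11, 12]. The closest result for a fixed loss is that of Goel et al. [13], who treat a nonsmooth ReLU unit over the Euclidean ball under a densest-subgraph hypothesis. On the algorithmic side, enumerating sparse combinations [14] has an exponent inversely proportional to the precision, and does not preserve the divergence from the prior. The exponent is logarithmic in the precision for quadratic programs whose nonconvexity lies in a fixed subspace of small dimension [15]. Subexponential algorithms with matching conditional lower bounds are known for the free energy of Ising models [16]. To our knowledge, no tight exponent was known for any fixed nonconvex loss in the class of [1].

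We show here how far the guarantee of [1] can be made efficient. Assume Gap-ETH and $3\ln m\le K=o(m)$, with a mild regularity condition on $K$. For every efficiently computable loss in the class that is neither convex nor above its chord, the optimal time for learning a convex combination at the rate of the bound is $\exp(\Theta(\sqrt{mK}))$. We also show that the divergence term helps computationally. For these losses, with at most $m$ classifiers and a uniform prior, minimizing the empirical loss to precision $m^{-2}$ takes time $2^{\Omega(m)}$ under Gap-ETH. The square-root form of the bound can be minimized to that precision in time $\exp(O(\sqrt m\,\ln^{3/2}m))$.

The reduction encodes a graph in a quadratic form on the simplex, an idea that goes back to Motzkin and Straus [17]. The algorithm alternates composite mirror descent [18] with the Soft-Bayes update [19] applied to randomly guessed bits. Running an online learner on guesses appears in [12]. Bounding the probability that a blind walk follows a guided one is in the spirit of Schöning [20].

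## 2 Definitions and Motivation

Let $\mathcal H$ be a set of $N$ binary classifiers, and let $P$ be a prior with positive weights. For a posterior $Q$, let $W_Q(\mathbf x,y)$ be the $Q$-weight of the classifiers that err on $(\mathbf x,y)$. Throughout, a *loss* is a function on $[0,1]$ of the form

$$\zeta(w)=\frac12+\frac12\sum_{k\ge1}g(k)(2w-1)^k,\qquad 0<\sum_{k\ge1}k|g(k)|<\infty .$$

As in [1], put $c=\sum_k|g(k)|$ and $\bar k=\frac1c\sum_kk|g(k)|\ge1$. Let $\zeta_Q$ and $\widehat{\zeta_Q}$ be the means of $\zeta(W_Q)$ under a distribution $D$ and on a sample of $m$ examples drawn from $D$. We fix the confidence parameter at $1/10$ and write

$$\mathcal K(Q)=\bar k\,\mathrm{KL}(Q\|P)+\ln(10(m+1)),\qquad B(Q)=\widehat{\zeta_Q}+c\sqrt{\frac{\mathcal K(Q)}{2m}} .$$

Let kl denote the divergence between Bernoulli distributions. Theorem 2 of [1] states that, with probability at least $9/10$, every $Q$ satisfies

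$$\mathrm{kl}\Big(\tfrac1c\big[\widehat{\zeta_Q}-\tfrac12\big]+\tfrac12\,\Big\|\,\tfrac1c\big[\zeta_Q-\tfrac12\big]+\tfrac12\Big)\le\frac{\mathcal K(Q)}m. \tag{1}$$

Pinsker's inequality then gives $|\zeta_Q-\widehat{\zeta_Q}|\le c\sqrt{\mathcal K(Q)/(2m)}$. We call $B$ the *square-root form* of the bound.

An algorithm receives $P$, the errors of all classifiers on the sample, and a budget $K$ with $\ln(10(m+1))\le K\le m$. It may be randomized, and it outputs a posterior $Q$ on $\mathcal H$. It *learns with slack $A$* if, for every $D$, with probability at least $2/3$,

$$\zeta_Q\le\min_{\mathcal K(Q^*)\le K}\zeta_{Q^*}+A\sqrt{K/m}. \tag{2}$$

Suppose that, with probability $9/10$, an algorithm brings $B$ within $A\sqrt{K/m}$ of its minimum over $\{\mathcal K\le K\}$. By Equation 1, it learns with slack $A+\sqrt2\,c$. The same holds for the sharper bound obtained by inverting kl. A lower bound for learning therefore applies to the minimization of either form.

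The *chord* of $\zeta$ is the function $(1-w)\zeta(0)+w\zeta(1)$. We call $\zeta$ **hard** if it is not convex and is strictly below its chord at some point. We call it *efficiently computable* if $\zeta,\zeta',c,\bar k$ can be evaluated to $j$ bits in time polynomial in $j$.

Randomized Gap-ETH [21, 22] asserts that $2^{\Omega(n)}$ time is needed to distinguish satisfiable 3-CNF formulas, with $n$ variables and $O(n)$ clauses, from those in which every assignment violates some constant fraction of the clauses. We use it through the linear-size reductions of [23], which give the following consequence.

> **(MC)** There are $\Delta,\gamma_0>0$ such that no randomized algorithm running in time $O(2^{\gamma_0n})$ estimates, within $\gamma_0n$, the maximum cut of $n$-vertex graphs of degree at most $\Delta$.

For suitable constants, this estimation problem is also NP-hard [23, 24].

The Taylor series controls the curvature of the loss. Put $\Lambda=c\bar k/2$ and $u=2w-1$. For $k\ge2$, the inequality of arithmetic and geometric means gives

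$$(k-1)|u|^{k-2}(1-u^2)\le(1+u^2+\dots+u^{2k-4})(1-u^2)\le1 .$$

Differentiating the series term by term, we obtain

$$|\zeta'(w)|\le2\Lambda,\qquad w(1-w)\,|\zeta''(w)|\le\Lambda . \tag{3}$$

This suggests the exponent. In the geometry of KL, the empirical loss has total negative curvature at most $\Lambda$. The linearized deviation term adds curvature $\Lambda/\sqrt{2mK}$ in every direction, so at most $\sqrt{2mK}$ directions remain nonconvex. These directions vary with $Q$, however, and Section 4 needs a different argument.

## 3 A Lower Bound for Learning Convex Combinations

Fix a hard loss. In this section, $C$ denotes constants that depend only on the loss, and $\|\cdot\|$ is the Euclidean or operator norm. We specify an example by its pattern of errors $\ell\in\{0,1\}^{\mathcal H}$. Every pattern is realized by the stumps $h(\mathbf x)=x_h$, with either label $y$, by taking $x_h=y(1-2\ell_h)$.

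We need two points of the loss. Since $\zeta$ is analytic on $(0,1)$ and not convex, there is a rational $p_0\in(0,1)$ with $\zeta''(p_0)<0$.

For small $\mu>0$, the function $\zeta(w)-\mathrm{chord}(w)+\mu w(1-w)$ is negative somewhere and vanishes at both endpoints. It thus has an interior minimizer $p_1$, and

$$\zeta(w)\ge\zeta(p_1)+\zeta'(p_1)(w-p_1)+\mu(w-p_1)^2\qquad\forall w\in[0,1]. \tag{4}$$

The ratio $[\zeta(w)-\zeta(p)-\zeta'(p)(w-p)]/(w-p)^2$ extends continuously to $[0,1]\times(0,1)$. After halving $\mu$, we may therefore take $p_1$ rational. Define

$$A_0=-\tfrac12p_0(1-p_0)\zeta''(p_0)>0,\qquad A_1=\tfrac12p_1(1-p_1)\zeta''(p_1)>0 .$$

Examples centered at $p_1$ will force the posterior to spread out. Examples centered at $p_0$ will reward classifiers that err together.

We also need short lists that imitate independent bits. A distribution of $\xi\in\{0,1\}^d$ is a *$(p,\eta)$-source* if every bit has mean exactly $p$ and, for all $\omega\in\mathbb R^d$, the variable $Z=\sum_j\omega_j(\xi_j-p)$ satisfies

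$$\big|\mathbf EZ^2-p(1-p)\|\omega\|^2\big|\le\eta\|\omega\|^2,\qquad\mathbf E|Z|^3\le\eta\sqrt d\,\|\omega\|^3 .$$

**Lemma 1** *Let $p=a/\nu\in(0,1)$ with $a,\nu$ integers, and let $\eta>0$. For every large enough integer $C_0$ and all large $d$, one can sample in polynomial time a list of $\nu C_0d$ vectors whose uniform distribution is a $(p,\eta)$-source with probability at least $0.95$.*

**Proof** Put $n_0=C_0d$ and draw $U$ uniformly from $\mathbb Z_\nu^{n_0\times d}$. For each shift $s\in\mathbb Z_\nu$, form the matrix with entries $I((U_{ij}+s)\bmod\nu<a)$. The list consists of the rows of these $\nu$ matrices, so every bit has mean exactly $p$.

After subtracting $p$, each matrix $X$ has independent, identically distributed, bounded and centered entries. The covariance estimation bound and the sub-Gaussian Chevet inequality [25, Theorems 4.7.1 and 8.7.1] give

$$\mathbf E\Big\|\frac{X^\top X}{n_0}-p(1-p)I\Big\|=O\big(\sqrt{d/n_0}\big),\qquad\mathbf E\max_{\|\omega\|=1}\|X\omega\|_3=O\big(n_0^{1/3}+\sqrt d\big),$$

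with constants depending only on $p$. Apply Markov's inequality to each of the $\nu$ matrices. With probability $0.95$, for all unit $\omega$, the error in the second moment is $O(C_0^{-1/2})$ and the third absolute moment is $O(1+\sqrt d/C_0)$. It remains to take $C_0$, and then $d$, large. ∎

Let $p\in\{p_0,p_1\}$ and let $\omega$ be a probability vector, so that $\sqrt d\,\|\omega\|\ge1$. The second-order Taylor remainder of $\zeta$ at $p$ is at most $C|w-p|^3$ on all of $[0,1]$. Hence a $(p,\eta)$-source satisfies

$$\Big|\mathbf E\,\zeta\Big(\sum_j\omega_j\xi_j\Big)-\zeta(p)-\tfrac12p(1-p)\zeta''(p)\|\omega\|^2\Big|\le C\eta\sqrt d\,\|\omega\|^3. \tag{5}$$

Now take a graph with $n$ vertices and degree at most $\Delta$. Take integers $b\ge1$ and $d\ge2\Delta+2$ with $bd\ge2n$. Color the vertices greedily with $\Delta+1$ colors, and split the color classes into at most $n/b+\Delta+1\le d$ pieces of size at most $b$. Adding empty pieces, we get independent sets $V_1,\dots,V_d$, which we call *blocks*. Each block meets at most $\Delta b$ edges. We can thus color the edges greedily with $L=2\Delta b$ colors so that each block meets at most one edge of each color.

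The classifiers are the pairs $(j,\alpha)$, where $\alpha$ is a labelling $V_j\to\{0,1\}$. The prior is uniform. Let $\rho$ be the reciprocal of a large integer, and put $\eta=\rho^2$. We say that a classifier *reads* a bit if it errs exactly when that bit is 1. The distribution $D$ has two types of examples.

- **Type I**, with probability $1-\rho$. Draw $\xi$ from a $(p_1,\eta)$-source. Every classifier $(j,\alpha)$ reads $\xi_j$.
- **Type II**, with probability $\rho$. Draw $\xi$ from a $(p_0,\eta)$-source, and draw an edge color uniformly. If an edge of that color joins $v\in V_j$ to a vertex of $V_{j'}$, then $(j,\alpha)$ reads $\xi_j$ when $\alpha(v)=0$ and $\xi_{j'}$ when $\alpha(v)=1$. If no edge of that color meets $V_j$, then $(j,\alpha)$ reads $\xi_j$.

Given $Q$, let $q_j$ be its weight on block $j$. Label the blocks independently according to the conditional distributions of $Q$, using any fixed labelling when $q_j=0$. Let $\chi_e$ be the probability that edge $e$ is cut, and let $\mathrm{cut}(Q)=\sum_e\chi_e$. This number is computable from $Q$ and never exceeds the maximum cut OPT.

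**Lemma 2** *For every hard loss and all $\Delta,\gamma>0$, there are $\epsilon_0,C_1,d_0>0$ and a choice of $\rho$ for which the following holds when $d\ge d_0$. The construction takes time polynomial in $d$ and $2^b$, has $N\le d2^{b+1}$ classifiers, and makes $D$ uniform on a list of $C_1bd$ examples. There is a posterior $Q^*$ with $\mathrm{KL}(Q^*\|P)\le2b$ such that, with probability at least $0.9$ over the construction, every $Q$ satisfies*

$$\zeta_Q\le\zeta_{Q^*}+\epsilon_0/d\quad\Longrightarrow\quad\mathrm{cut}(Q)\ge\mathrm{OPT}-\gamma bd .$$

**Proof** Apply Lemma 1 to $p_0$ and $p_1$ with the same $\nu$ and $C_0$, and assume that both lists are sources. Use the type II list once per color, and repeat the type I list $L(1/\rho-1)$ times. This gives a list of $C_1bd$ examples.

Let $Q^*$ be uniform on the $d$ classifiers that agree with a fixed maximum cut. Since $N\le d2^b$, its divergence is $\ln(N/d)\le b\ln2$. The extra room in the statement is used in Section 5.2.

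For a given color, let $\omega_j$ be the $Q$-weight of the classifiers that read $\xi_j$. Then $\|\omega\|^2$ is the probability that two independent draws from $Q$ read the same bit. Two classifiers from different blocks do so exactly when an edge of this color joins their blocks and their labellings cut it. Hence $\|\omega\|^2\le2\|q\|^2$, and

$$\mathop{\mathbf E}_{\text{color}}\|\omega\|^2\le\|q\|^2+q^\top Mq,\qquad M_{jj'}=\frac1L\sum_{e\text{ joining }V_j,V_{j'}}\chi_e . \tag{6}$$

Equality holds for $Q^*$. The matrix $M$ is symmetric and nonnegative with row sums at most $1/2$, so $\|M\|\le1/2$.

We first show that a good posterior is spread over the blocks. Put $\zeta_0=(1-\rho)\zeta(p_1)+\rho\zeta(p_0)$. By Equation 4, the type I loss is at least $\zeta(p_1)+\mu(p_1(1-p_1)-\eta)\|q\|^2$. By a first-order Taylor expansion, the type II loss is at least $\zeta(p_0)-C\|q\|^2$. For small $\rho$, this gives $\zeta_Q-\zeta_0\ge\|q\|^2/C$.

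Equation 5 gives $\zeta_{Q^*}-\zeta_0\le C/d$. Take $\epsilon_0=\rho^2$ and suppose that $\zeta_Q\le\zeta_{Q^*}+\epsilon_0/d$. Then $\|q\|^2\le C/d$, so the errors in Equation 5 are at most $C\rho^2/d$ for both $Q$ and $Q^*$.

Put $A_2=(1-\rho)A_1-\rho A_0$. Equations 5 and 6 yield

$$\zeta_Q-\zeta_0\ge A_2\|q\|^2-\rho A_0\,q^\top Mq-\frac{C\rho^2}d,\qquad\zeta_{Q^*}-\zeta_0\le\frac{A_2}d-\rho A_0\frac{\mathrm{OPT}}{\Delta bd^2}+\frac{C\rho^2}d .$$

Write $q=\frac1d\mathbf 1+z$. Then $\|q\|^2=1/d+\|z\|^2$ and

$$q^\top Mq\le\frac{\mathrm{cut}(Q)}{\Delta bd^2}+\frac{\|z\|}{\sqrt d}+\frac{\|z\|^2}2 .$$

For small $\rho$ we have $A_2-\rho A_0/2\ge A_1/2$. The terms in $z$ therefore contribute at least

$$\frac{A_1}2\|z\|^2-\rho A_0\frac{\|z\|}{\sqrt d}\ge-\frac{C\rho^2}d$$

to the lower bound on $\zeta_Q$. Comparing the two losses gives

$$\rho A_0\,\frac{\mathrm{OPT}-\mathrm{cut}(Q)}{\Delta bd^2}\le\frac{C\rho^2}d .$$

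Thus $\mathrm{OPT}-\mathrm{cut}(Q)\le C\rho\Delta\,bd$, which is at most $\gamma bd$ for small $\rho$. ∎

A precision of order $1/d$ and a divergence of order $b$ suffice to encode about $bd$ vertices. Taking $d\approx\sqrt{m/K}$ and $b\approx K$ gives the lower bound.

**Theorem 1** *Assume Gap-ETH. Let $\zeta$ be hard and let $A>0$. Let $K(m)$ be an integer function, computable in time polynomial in $m$, such that $K(m)=o(m)$ and, for large $m$, $K(m)\ge3\ln m$ and $K(2m)\le2K(m)$. Then there is $a>0$ such that no algorithm learns with slack $A$ and budget $K=K(m)$ in time $O(\exp(a\sqrt{mK}))$. This holds even for a uniform prior on $N\le e^K$ classifiers, and even if the algorithm may draw additional examples.*

**Proof** Take $\Delta,\gamma_0$ from (MC), and apply Lemma 2 with $\gamma=\gamma_0/5$. We may assume that $A$ is an integer. Put

$$b=\Big\lfloor\frac K{4\lceil\bar k\rceil}\Big\rfloor,\qquad d=\Big\lfloor\frac{\epsilon_0}A\sqrt{\frac mK}\Big\rfloor .$$

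Both tend to infinity with $m$, and $bd$ is asymptotic to a constant multiple of $\sqrt{mK}$. Doubling $m$ multiplies $bd$ by at most $2+o(1)$. For a graph with $n$ vertices, $n$ large, the first power of two $m$ with $bd\ge2n$ therefore has $bd\le5n$.

Build the instance and draw the sample. This takes time $2^{o(n)}$, since $b\le5n/d$ and $m=O(n^2)$. For large $m$ we have $N\le e^K$ and

$$\mathcal K(Q^*)\le2b\bar k+\ln(10(m+1))\le K,\qquad A\sqrt{K/m}\le\epsilon_0/d .$$

With probability at least $0.6$, the learner's output thus satisfies $\mathrm{cut}(Q)\ge\mathrm{OPT}-\gamma_0n$. Repeating and keeping the largest value amplifies this probability. Since $\sqrt{mK}=O(n)$, a small enough $a$ contradicts (MC). The reduction knows $D$, so it can supply any additional examples. ∎

Using the whole list as the sample gives a stronger bound for the empirical loss alone.

**Theorem 2** *Assume Gap-ETH and let $\zeta$ be hard. Finding, with probability $2/3$, a posterior whose empirical loss is within $m^{-2}$ of the minimum requires time $2^{\Omega(m)}$, even when $N\le m$.*

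**Proof** Apply Lemma 2 with $b=1$, $d=2n$ and $\gamma=\gamma_0/2$, and let the sample be the list itself. Then $m=C_1d=O(n)$. Repeating the list if necessary, we have $N\le4d\le m$. For large $n$ we also have $m^{-2}\le\epsilon_0/d$, so (MC) applies. ∎

## 4 An Algorithm That Minimizes the Bound

Let $\zeta$ now be any loss, and let $\ell_i(h)\in\{0,1\}$ indicate that $h$ errs on example $i$. Write $w_i(Q)=\mathbf E_{h\sim Q}\,\ell_i(h)$ and $\varphi=\zeta/\Lambda$. By Equation 3, $|\varphi'|\le2$, and $w\mapsto\varphi(w)+\mathrm{kl}(w\|a)$ is convex for each $a\in(0,1)$. Its tangent at $a$ gives

$$\varphi'(a)(w-a)\le\varphi(w)-\varphi(a)+\mathrm{kl}(w\|a). \tag{7}$$

Let $Q^*$ minimize $B$ over $\{\mathcal K\le K\}$. Given $\varepsilon\in(0,1]$, put $J=\lceil2/\varepsilon\rceil$ and $R=\sqrt{2mK}$. The algorithm tries every $\kappa\in\{(j/J)^2K:1\le j\le J\}$. We analyze the smallest such $\kappa$ with $\kappa\ge\mathcal K(Q^*)$. Put $r=\sqrt{2m\kappa}\le R$, and define

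$$B_\kappa(Q)=\widehat{\zeta_Q}+\frac{c\,(\mathcal K(Q)+\kappa)}{2r},\qquad\Phi(Q)=\frac1m\sum_{i=1}^m\varphi(w_i(Q))+\frac1r\mathrm{KL}(Q\|P).$$

Then $B\le B_\kappa$, the difference $B_\kappa-\Lambda\Phi$ is constant, and $B_\kappa(Q^*)\le B(Q^*)+\frac cJ\sqrt{K/(2m)}$. With $\epsilon_1=R/(Jm\bar k)$, we have $\Lambda\epsilon_1=\frac cJ\sqrt{K/(2m)}$. Hence

$$\Phi(Q)\le\Phi(Q^*)+\epsilon_1\quad\Longrightarrow\quad B(Q)\le B(Q^*)+\varepsilon c\sqrt{K/(2m)}. \tag{8}$$

Put $t_0=\lceil12m\bar k\rceil$ and $t_1=100J^2t_0$. A *run* starts at $Q_{t_0}=P$. For $t=t_0,\dots,t_1-1$, it sets $s=4r/t$, which is at most $1/2$, and performs three steps.

1. Compute $a_j=(w_j(Q_t)+s)/(1+2s)$ for all $j$, and $G(h)=\frac1m\sum_j\varphi'(a_j)\ell_j(h)$.
2. Draw an index $i$ uniformly, and a bit $\sigma$ with mean $a_i$. Set
$$\widetilde Q=\frac{Q_t+s\,Q_t(\,\cdot\mid\ell_i=\sigma)}{1+s}.$$
If no classifier has $\ell_i=\sigma$, set $\widetilde Q=Q_t$.
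3. Set $Q_{t+1}(h)\propto\big(\widetilde Q(h)^t\,P(h)\,e^{-rG(h)}\big)^{1/(t+1)}$.

All iterates have positive weights. The algorithm performs independent runs and returns the iterate with the smallest value of $B$.

For the analysis, call a round *guided* if $\sigma$ is instead drawn with mean $w_i^*=w_i(Q^*)$. Define

$$Y_t=\mathrm{KL}(Q^*\|Q_t),\qquad X_t=\Phi(Q_t)-\Phi(Q^*),\qquad e_t=\frac1m\sum_j\mathrm{kl}(w_j^*\|a_j).$$

The quantity $e_t$ bounds the failure of convexity in Equation 7. It is also the divergence between the random choices of a guided round and those of an ordinary one. The next lemma shows that the progress made by a guided round pays for both.

**Lemma 3** *In a guided round, conditionally on the past,*

$$\mathbf E\Big[\frac{t+1}rY_{t+1}+X_{t+1}\Big]+e_t\le\frac trY_t+\frac{80r}t .$$

**Proof** Let $\widetilde Y=\mathrm{KL}(Q^*\|\widetilde Q)$. Fix $i$, and let $q_\sigma$ and $q^*_\sigma$ be the probabilities of $\{\ell_i=\sigma\}$ under $Q_t$ and $Q^*$. A guided round only draws values of $\sigma$ with $q_\sigma>0$. Since $x/(1+x)\le\ln(1+x)\le x$,

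$$Y_t-\widetilde Y=q_\sigma^*\ln\Big(1+\frac s{q_\sigma}\Big)-\ln(1+s)\ge s\Big(\frac{q^*_\sigma}{q_\sigma+s}-1\Big).$$

Let $\chi^2=(w_i^*-a_i)^2/(a_i(1-a_i))$, which is at least $\mathrm{kl}(w_i^*\|a_i)$. The mean of the right side over $\sigma$ is

$$s\Big(\frac{1+\chi^2}{1+2s}-1\Big)\ge\frac s2\,\mathrm{kl}(w_i^*\|a_i)-2s^2 .$$

Averaging over $i$ and multiplying by $t/r=4/s$ gives

$$\frac tr\,\mathbf E\widetilde Y\le\frac trY_t-2e_t+8s. \tag{9}$$

Step 3 minimizes $\mathbf E_QG+\frac1r\mathrm{KL}(Q\|P)+\frac tr\mathrm{KL}(Q\|\widetilde Q)$. This function exceeds its minimum by exactly $\frac{t+1}r\mathrm{KL}(Q\|Q_{t+1})$. At $Q=Q^*$, with $w_j^+=w_j(Q_{t+1})$, we get

$$\frac{t+1}rY_{t+1}=\frac tr\widetilde Y+\frac1m\sum_j\varphi'(a_j)(w_j^*-w_j^+)+\frac{\mathrm{KL}(Q^*\|P)-\mathrm{KL}(Q_{t+1}\|P)}r-\frac4s\mathrm{KL}(Q_{t+1}\|\widetilde Q).$$

By Equation 7 and $|\varphi'|\le2$,

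$$\varphi'(a_j)(w_j^*-w_j^+)\le\varphi(w_j^*)-\varphi(w_j^+)+\mathrm{kl}(w_j^*\|a_j)+4|a_j-w_j^+| .$$

Let $v$ be the total variation distance between $Q_{t+1}$ and $\widetilde Q$. Both $a_j$ and $w_j(\widetilde Q)$ are within $s$ of $w_j(Q_t)$, so $|a_j-w_j^+|\le2s+v$. Pinsker's inequality gives $\mathrm{KL}(Q_{t+1}\|\widetilde Q)\ge2v^2$, and $4v-8v^2/s\le s/2$. Therefore

$$\frac{t+1}rY_{t+1}+X_{t+1}\le\frac tr\widetilde Y+e_t+9s. \tag{10}$$

Equations 9 and 10 prove the lemma, with $17s=68r/t$ in place of $80r/t$. ∎

Summing this inequality bounds both the failure probability of a guided run and its divergence from an ordinary run.

**Theorem 3** *For every loss, sample, prior, budget $K$ and $\varepsilon\in(0,1]$, the algorithm returns, with probability at least $9/10$, a posterior $Q$ such that*

$$B(Q)\le\min_{\mathcal K(Q^*)\le K}B(Q^*)+\varepsilon c\sqrt{\frac K{2m}} .$$

*It uses $(2/\varepsilon)^{O(\sqrt{mK})}\,\bar k\,m^2N$ arithmetic operations and function evaluations, and the constant in the exponent is universal. For a fixed efficiently computable loss, counting bit operations adds a factor polynomial in the input size and $1/\varepsilon$.*

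**Proof** A run *succeeds* if $X_t\le\epsilon_1$ for some $t\in(t_0,t_1]$. Let $\tau$ be the first such time, or $t_1$ if there is none. Let $\mathbb P$ be the law of the random choices in an ordinary run. Let $\mathbb G$ be their law when the rounds $t<\tau$ are guided. By the chain rule,

$$\mathrm{KL}(\mathbb G\|\mathbb P)=\mathbf E_{\mathbb G}\sum_{t_0\le t<\tau}e_t .$$

Since $t_0\le13m\bar k$ and $\bar k\,\mathrm{KL}(Q^*\|P)\le\kappa$, we have $t_0Y_{t_0}/r\le6.5r$. Summing Lemma 3 up to $\tau$ gives

$$\mathrm{KL}(\mathbb G\|\mathbb P)+\mathbf E_{\mathbb G}\sum_{t_0<t\le\tau}X_t\le6.5r+80r\Big(\frac1{12}+2\ln(10J)\Big).$$

Every $X_t$ in this sum exceeds $\epsilon_1$, except the last one in a successful run. That one is at least $-2-\mathrm{KL}(Q^*\|P)/r\ge-3$. As $J\ge2$ and $R\ge\max(1,r)$, it follows that

$$\mathrm{KL}(\mathbb G\|\mathbb P)+\epsilon_1(t_1-t_0)\,\mathbb G(\text{failure})\le\Gamma\overset{\text{def}}=166R\ln(10J). \tag{11}$$

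Now $\epsilon_1(t_1-t_0)\ge1188JR\ge2\Gamma$, so $\mathbb G(\text{success})\ge1/2$. Data processing then gives

$$\Gamma\ge\mathrm{kl}\big(\mathbb G(\text{success})\,\|\,\mathbb P(\text{success})\big)\ge\frac12\ln\frac1{\mathbb P(\text{success})}-\ln2 .$$

An ordinary run thus succeeds with probability at least $\frac14e^{-2\Gamma}$. Among $\lceil10e^{2\Gamma}\rceil$ runs, one succeeds with probability at least $9/10$, and Equation 8 applies. There are $J$ values of $\kappa$, and each run costs $O(t_1mN)$ operations. This gives the stated count.

For bit operations, note that $\min_h\ln(Q_t(h)/P(h))$ falls by at most $O(1)$ per round, so the weights have polynomial length. Rounding each weight by a factor $e^{\pm\upsilon}$ changes $Y_{t+1}$ by at most $\upsilon$. It changes $X_{t+1}$ by at most $\upsilon$ times a polynomial in the input size and $1/\varepsilon$. Rounding the bias $a_i\in[s/2,1-s/2]$ has a similarly small effect on $e_t$. For inverse-polynomial $\upsilon$, these errors fit in the unused $12r/t$ of Lemma 3. Running with $\varepsilon/2$ leaves room for the final comparison of the values of $B$. ∎

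For an efficiently computable hard loss and the budgets of Theorem 1, with $N\le e^K$ and a uniform prior, Theorems 1 and 3 match. Under Gap-ETH, minimizing $B$ for any fixed $\varepsilon$ takes time $\exp(\Theta(\sqrt{mK}))$. So does learning with any fixed slack $A>\sqrt2\,c$.

For a uniform prior on $N\le m$ classifiers, a budget $K=O(\ln m)$ covers every posterior. Theorem 3 then finds the global minimum of $B$, to precision $m^{-2}$, in time $\exp(O(\sqrt m\,\ln^{3/2}m))$. By Theorem 2, for a hard loss and under Gap-ETH, removing the divergence term raises this time to $2^{\Omega(m)}$.

## 5 Running Time for Particular Losses

### 5.1 Results for Losses That Are Not Hard

Suppose first that $\zeta$ is convex, as the exponential loss is. Equation 7 then holds without its kl term. If we omit step 2 and set $\widetilde Q=Q_t$, Equation 10 holds without $e_t$. The summation leading to Equation 11 shows that this deterministic run succeeds. One run for each $\kappa$ suffices, so the time is polynomial.

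Suppose next that $\zeta$ is nowhere below its chord, and let $\zeta_h$ be the loss of the single classifier $h$. The expected chord loss of a posterior $Q$ is $\mathbf E_{h\sim Q}\,\zeta_h$, and it is at most $\zeta_Q$. If the chord is constant, any single classifier is optimal.

Otherwise the chord is, up to an additive constant, a convex loss with $\bar k=1$. We may assume that $m$ is large and $K\le m/3$, since a constant slack covers the other cases. Learning the chord on half of the sample gives, with probability $9/10$, a posterior $Q$ with

$$\mathbf E_{h\sim Q}\,\zeta_h\le\min_{\mathcal K(Q^*)\le K}\zeta_{Q^*}+O(\sqrt{K/m}).$$

The values $\zeta_h$ lie in an interval of length at most $c$. By Markov's inequality, a draw from $Q$ has loss at most this mean plus $c/\sqrt m$ with probability at least $1/(1+\sqrt m)$. Draw $m$ classifiers and return the one with the smallest loss on the other half of the sample. By Hoeffding's inequality, with probability $1-o(1)$, this adds $O(\sqrt{\ln m/m})=O(\sqrt{K/m})$ to the loss.

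These two cases are the only tractable ones.

**Theorem 4** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. An efficiently computable loss can be learned with some constant slack in polynomial time if and only if it is convex or nowhere below its chord.*

**Proof** Sufficiency was shown above. For a hard loss, use the reduction of Theorem 1 with $K=\lceil3\ln m\rceil$. Then $m$ and $2^b$ are polynomial in $n$. A polynomial-time learner would therefore solve an NP-hard estimation problem in randomized polynomial time. ∎

### 5.2 Results for the Sigmoid Loss

Let $\zeta(w)=\frac12+\frac12\tanh(\beta(2w-1))$ with $0<\beta<\pi/2$. Here $c=\tan\beta$ and $c\bar k=\beta/\cos^2\beta$. The loss meets its chord at $w=1/2$, is strictly convex to the left of that point, and is strictly concave to the right. It is therefore hard for every such $\beta$, however small.

The experiments of [1] use a set of stumps closed under complementation. Lemma 2 extends to such sets whenever $\zeta'$ has a positive minimum $s_0$ on $[0,1]$, as it does here. Add the complements to $\mathcal H$. Add also copies of an example on which every original classifier is correct, until the old examples form a constant fraction $\theta$ of the list, with $(1-\theta)s_0\ge\theta c\bar k$.

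Suppose that a posterior puts weight $x$ on complements, and move that weight to the corresponding original classifiers. The loss falls by at least $s_0x$ on each new example and rises by at most $c\bar kx$ on each old one. The expected loss thus does not increase. Lemma 2 holds with $\theta\epsilon_0$ in place of $\epsilon_0$, with the cut computed after this move. Consequently, Theorems 1 and 2 hold for complement-closed decision stumps on binary attributes, with a uniform prior and the value $\beta=\ln2$ used in [1].

Our lower bounds require the output to be a convex combination over $\mathcal H$. They do not cover learners that predict with polynomials in the classifiers, as in the method of [11]. In particular, they do not cover learners that use the product classifiers of [1] as predictors.

## 6 Conclusion

The bound of [1] gives convex and nonconvex losses the same statistical rate, but the cost of attaining that rate with a convex combination differs sharply. Among efficiently computable losses, those that are convex or above their chord can be learned in polynomial time. Under Gap-ETH, and in the range of Theorem 1, all others need time $\exp(\Theta(\sqrt{mK}))$, and noisy mirror descent with restarts achieves it.

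We do not know whether the factor $\ln(2/\varepsilon)$ in the exponent of Theorem 3 is necessary. Also, our algorithm minimizes the square-root form of the bound. We have not determined the cost of minimizing the kl form in the regime where it gives a faster rate.
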